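# Limits of Detectability and the Minimax MSE on Shrinking Neighborhoods of a Symmetric Location Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruckdeschel (2010) measures Huber's "limits of detectability" by a point contamination and the error of a binomial test. We ask how far this can be taken when arbitrary contaminations, tests and estimators are admitted. We work to first order on $r/\sqrt n$ gross error neighborhoods of a symmetric location model with known scale and strictly increasing Lipschitz scores.

Among the fixed contaminations that maximize the risk of the optimal robust estimator and remove the advantage of the classical one, we find the one that is hardest to detect. We then consider all contaminations against which every test has error at least $\Phi(-\delta/2)$. On this set we obtain the exact minimax mean squared error (MSE) among **all** estimators, for every $r$ and for all $\delta$ up to and somewhat beyond a critical value $\delta_*$. In the Gaussian case $\delta_*=r\sqrt{\pi/2-1}$. At $\delta_*$ the classical estimator, clipped at a slowly growing height, is minimax. Below $\delta_*$ every influence curve that downweights large observations is worse than the classical one. Among asymptotically linear estimators we solve the problem for all $\delta$.

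Finally, we give a lower bound for arbitrary pairs of an estimator and a diagnostic on the full neighborhood. It is sharp along a curve of radii and levels.

## 1 Motivation/introduction

Our starting point is Section 5.2 of Ruckdeschel (2010), cited below as [R]. It responds to the view of Huber (1997) that robustness should protect above all against deviations near or below the limits of detectability. [R] determines the *cniper point*, the smallest outlier that costs the classical estimator its advantage over the optimal robust one. If $p_0$ is the ideal probability beyond this point, the binomial test which counts observations there has asymptotic minimax error

$$\Phi\Big(-\tfrac r2\sqrt{(1-p_0)/p_0}\Big).\tag{1.1}$$

For Gaussian location at the minimax radius $r=0.621$, [R] reports about 7%.

Formula (1.1) concerns one test and one kind of contamination. It is not a limit for all tests, since a point mass gives itself away by ties. In Theorem 3.1 we optimize over all contaminating distributions and all tests. In the same Gaussian example, one contamination forces every test to an error of 26.5% if the location is known, and of 33.9% if it is not. Neither figure can be increased.

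Our main question is what protection against such contaminations requires of an *estimator*. We keep those members of the neighborhood against which every test has error at least $\Phi(-\delta/2)$. Theorem 4.2 shows that no estimator has maximal MSE on this set below

$$1+\max\ \tau^2\,\big[1-\mathrm E\tanh(\nu^2+\nu Z)\big],\qquad Z\sim\mathcal N(0,1).\tag{1.2}$$

The maximum runs over an explicit family of contaminations. Here $\tau$ is the bias a contamination causes in the classical estimator, and $\nu$ measures its visible asymmetry. The bound is attained for $0<\delta\le\bar\delta$, where $\bar\delta$ exceeds

$$\delta_*=r\,\sqrt{1/\mathrm{eff}(\text{median})-1}.$$

At $\delta_*$ the solution changes direction. Just above $\delta_*$ it moves from the classical estimator towards a Huber estimator. Below $\delta_*$ it moves *away* from one. For $\delta>\bar\delta$ we do not determine the minimax risk among all estimators. There we have (1.2) and the exact solution among asymptotically linear estimators (Theorem 4.4). The latter also gives the precise range of $\delta$ in which the first order solution used in [R] remains optimal.

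**Organization of the paper.** Section 2 fixes the model and describes the undetectable contaminations. Section 3 solves the cniper problem. Section 4 contains the minimax results and the comparison with earlier work. Section 5 treats estimators combined with a single diagnostic. All proofs are in Appendix A.

## 2 Setup

### 2.1 One-dimensional location

Let $F_\theta=F(\cdot-\theta)$. Throughout we assume:

**(S)** $F$ has a positive, symmetric, differentiable density $f$, and $\Lambda=-f'/f$ is strictly increasing and Lipschitz. The scale is chosen so that $\mathrm E\Lambda^2=1$.

The normal and logistic models are examples. Expectations of functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $F$. We write $g^\perp=g-\langle g,\Lambda\rangle\Lambda$ and $\check g(x)=g(-x)$. The standard normal c.d.f. and density are $\Phi$ and $\varphi$.

Fix $r>0$. For $n\ge r^2$, the neighborhood $\mathcal Q_n$ consists of the laws

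$$Q_n=\bigotimes_{i=1}^n\Big[\big(1-\tfrac r{\sqrt n}\big)F+\tfrac r{\sqrt n}H_{n,i}\Big]$$

with arbitrary distributions $H_{n,i}$. Shifting all observations by $\theta$ gives $Q_{n,\theta}$.

An influence curve (IC) is a $\psi\in L_2(F)$ with $\mathrm E\psi=0$ and $\langle\psi,\Lambda\rangle=1$. An asymptotically linear estimator (ALE) with IC $\psi$ satisfies $\sqrt nS_n=n^{-1/2}\sum\psi(X_i)+o_P(1)$ under $F^n$. The classical IC is $\Lambda$. For $c>0$ put

$$\psi_c=\max\{-c,\min\{\Lambda,c\}\},\quad A_c=1/\langle\psi_c,\Lambda\rangle,\quad \eta_c=A_c\psi_c,\quad d_c=\|\eta_c-\Lambda\|.$$

On $\mathcal Q_n$ the first order optimal IC is $\eta_{c_0}$, where $r^2c_0=\mathrm E(|\Lambda|-c_0)_+$ (Rieder 1994, Theorem 5.5.7). Its maximal MSE is $M_0=\|\eta_{c_0}\|^2+r^2A_{c_0}^2c_0^2$.

Let $\mathcal D$ be the set of bounded Lipschitz functions and $\tilde\theta_n$ the sample median. For $h\in\mathcal D$ and an IC $\psi\in\mathcal D$ define

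$$\hat Z_n(h)=n^{-1/2}\sum_i\big[h(X_i-\tilde\theta_n)-\mathrm Eh\big],\qquad T_n(\psi)=\tilde\theta_n+n^{-1/2}\hat Z_n(\psi).$$

So $T_n(\eta_c)$ is a one-step Huber estimator. The classical estimator is implemented as $T_n(\eta_j)$ with $j=j(n)\to\infty$ slowly.

### 2.2 Contaminations that are hard to detect

The minimax error in testing the ideal model against $Q_n$ is

$$\varepsilon_n(Q_n)=\inf_\phi\max\Big\{\sup_t\mathrm E_{F_t^n}\phi,\ \mathrm E_{Q_n}(1-\phi)\Big\},$$

the infimum being over all tests. If the location is known, only $t=0$ is used, and we write $\varepsilon_n^0$. Clearly $\varepsilon_n^0\le\varepsilon_n$. For $\delta>0$ let

$$\mathcal U_n(\delta)=\{Q_n\in\mathcal Q_n:\ \varepsilon_n(Q_n)\ge\Phi(-\delta/2)\}.$$

With the customary truncation of the loss, the risk of an estimator sequence $S$ is

$$\overline R(S)=\lim_{M\to\infty}\limsup_n\ \sup_\theta\sup_{Q_n\in\mathcal U_n(\delta)}\mathrm E_{Q_{n,\theta}}\min\{M,n(S_n-\theta)^2\}.$$

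We write $\underline R(S)$ for the same expression with $\liminf_n$.

No regularity of the $H_{n,i}$ is assumed. In the limit it follows from undetectability. Put

$$\mathcal G=\{g\in L_2(F):\ \mathrm Eg=0,\ g\ge-r,\ \|g^\perp\|\le\delta\},\qquad L_n(h)=\frac rn\sum_i\Big(\int h\,dH_{n,i}-\mathrm Eh\Big).$$

**Proposition 2.1.**

(a) *Let $Q_n\in\mathcal U_n(\delta)$ along a subsequence. There is a $g\in\mathcal G$ such that, for any finitely many $h\in\mathcal D$, we have $L_n(h)\to\langle g,h\rangle$ along a further subsequence.*

(b) *Let $g\in L_2(F)$ satisfy $\mathrm Eg=0$ and $g\ge-r$. Then $Q_n(g)=[(1+g/\sqrt n)F]^{\otimes n}$ lies in $\mathcal Q_n$, and*

$$\varepsilon_n(Q_n(g))\to\Phi(-\|g^\perp\|/2),\qquad \varepsilon_n^0(Q_n(g))\to\Phi(-\|g\|/2).$$

We decompose each such $g$ orthogonally as

$$g=\tau\Lambda+u+s,\qquad u\text{ odd},\quad u\perp\Lambda,\quad s\text{ even},\qquad \nu=\|u\|.\tag{2.1}$$

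The following tangents and constants will recur:

$$g_c=r\frac{(\Lambda-c)_+}{\mathrm E(\Lambda-c)_+}-r\quad(0\le c<\sup\Lambda),$$

$$\kappa=\mathrm E|\Lambda|=2f(0),\quad \sigma=\sqrt{1-\kappa^2},\quad \tau_0=r/\kappa,\quad \delta_*=\sigma\tau_0,\quad \delta_H=\|g_{c_0}^\perp\|.$$

The median has efficiency $\kappa^2$ and maximal bias $\tau_0$. Since $g_0=\tau_0\Lambda+\tau_0(|\Lambda|-\kappa)$, this tangent has $u=0$ and $\|g_0^\perp\|=\delta_*$.

## 3 The most innocent cniper contamination

Call a distribution $H$ a *cniper distribution* if

$$\Big|\int\eta_{c_0}\,dH\Big|=\sup|\eta_{c_0}|\qquad\text{and}\qquad 1+r^2\Big(\int\Lambda\,dH\Big)^2\ge M_0 .$$

These are the two properties required in [R]. Contamination by $H$ maximizes the MSE of the robust estimator, and under it the classical estimator is no better. Let $Q_n^H$ be the law with all $H_{n,i}=H$.

Put $y_0=\sqrt{M_0-1}/r$ and $p_H=F(\Lambda\ge c_0)$. Let $y_H$ and $v_H$ be the mean and variance of $\Lambda$ under $F$, given $\Lambda\ge c_0$. Define

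$$q_y=\frac1{p_H}\Big[1+\frac{(y-y_H)(\Lambda-y_H)}{v_H}\Big]\mathbf 1\{\Lambda\ge c_0\},\qquad N(y)=\frac1{p_H}\Big[1+\frac{(y-y_H)^2}{v_H}\Big].$$

**Theorem 3.1.** *Assume (S). With the maxima taken over all cniper distributions,*

$$\max_H\lim_n\varepsilon_n^0(Q_n^H)=\Phi\Big(-\tfrac r2\sqrt{N(y)-1}\Big)\qquad\text{for }y=\max\{y_0,y_H\},$$

$$\max_H\lim_n\varepsilon_n(Q_n^H)=\Phi\Big(-\tfrac r2\sqrt{N(y)-1-y^2}\Big)\qquad\text{for }y=\max\Big\{y_0,\frac{y_H}{1-p_Hv_H}\Big\}.$$

*In each case $dH=q_y\,dF$ attains the maximum. If $H$ has no density in $L_2(F)$, for instance if it is a point mass, both limits are $0$.*

**Remark 3.2.** For $F=\mathcal N(0,1)$ and $r=0.621$ we have $c_0\approx0.718$, $M_0\approx1.896$, and $y=y_0\approx1.524$ in both cases. The optimal $H$ has density about $(3.95x-0.92)\varphi(x)$ on $x\ge c_0$. The two errors are 26.5% and 33.9%.

Table 4 of [R] lists the cniper point 1.714 and the value 7.2% for (1.1). Evaluating the formula for the cniper point given there, we get 1.524 and 11.7%. Nothing below depends on this difference.

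## 4 Minimax risk near the limit of detectability

### 4.1 Least favorable contaminations

**Proposition 4.1.** *Assume (S). Let $k:[0,\infty)\to(0,1]$ be continuously differentiable and nonincreasing, with $k(0)=1$. Then $\tau^2k(\nu^2)$ has a maximizer $g_*$ on $\mathcal G$ with $\tau>0$. Every such maximizer has the following form.*

(a) *If $\delta<\delta_*$, then $\|g_*^\perp\|=\delta$ and*

$$g_*+r\ \propto\ (\Lambda+c)_++\omega(\Lambda-c)_+$$

*for some $0<c<\sup\Lambda$ and $0\le\omega<1$. Its component $u$ is a positive multiple of $\eta_c-\Lambda$.*

(b) *If $\delta=\delta_*$, then $g_*=g_0$.*

(c) *If $\delta>\delta_*$, then $g_*=g_c$ for some $0<c<\sup\Lambda$. Its component $u$ is a negative multiple of $\eta_c-\Lambda$.*

### 4.2 Optimality among all estimators

Put

$$m(x)=1-\mathrm E\tanh(x+\sqrt xZ),\qquad R_*=1+\max_{\mathcal G}\tau^2m(\nu^2).$$

Let $\tau,\nu,c$ belong to a maximizer as in Proposition 4.1 with $k=m$. Define

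$$S_n^{(j)}=T_n(\eta_j)+\operatorname{sign}(\delta-\delta_*)\,\frac{\tau}{\sqrt n}\,\tanh\Big(\frac{\nu}{d_c}\sqrt n\,\big[T_n(\eta_c)-T_n(\eta_j)\big]\Big).\tag{4.1}$$

For $\delta=\delta_*$ the second term is omitted.

**Theorem 4.2.** *Assume (S) and let $r>0$.*

(a) *For every $\delta>0$ and every estimator sequence, $\underline R(S)\ge R_*$.*

(b) *There is a $\bar\delta=\bar\delta(r,F)>\delta_*$ such that for $0<\delta\le\bar\delta$ the estimator (4.1) has $\overline R=R_*$, provided $j=j(n)\to\infty$ slowly enough.*

(c) *For $\delta=\delta_*$ the classical estimator is minimax, and $R_*=1+\tau_0^2$. For $\delta\ne\delta_*$ no ALE attains $R_*$.*

**Remark 4.3.** The functions $m(x)$ and $1/(1+x)$ agree to second order at $0$. By the next theorem, the gain of (4.1) over the best ALE is therefore small when $\nu$ is small. The point of Theorem 4.2 is that nothing more can be gained. Below $\delta_*$, estimator (4.1) shows that the bound is sharp. It is not meant for use where detectable outliers may occur.

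### 4.3 Consequences for clipping

For an IC $\psi$ let $R_\delta(\psi)=\|\psi\|^2+\sup_{g\in\mathcal G}\langle\psi,g\rangle^2$.

**Theorem 4.4.** *Assume (S) and let $r,\delta>0$.*

(a) *Every ALE with IC $\psi$ has $\underline R\ge R_\delta(\psi)$. One-step estimators whose ICs in $\mathcal D$ tend to $\psi$ slowly enough have $\overline R\le R_\delta(\psi)$. Moreover,*

$$\min_\psi R_\delta(\psi)=1+\max_{\mathcal G}\frac{\tau^2}{1+\nu^2}.$$

(b) *We have $\delta_*<\delta_H$. The minimizing IC is unique and equals $(1-w)\Lambda+w\eta_c$ for some $0<c<\sup\Lambda$, where*

| $\delta<\delta_*$ | $\delta=\delta_*$ | $\delta_*<\delta<\delta_H$ | $\delta\ge\delta_H$ |
|---|---|---|---|
| $w<0$ | $w=0$ | $0<w<1$ | $w=1,\ c=c_0$ |

(c) *Let $\delta\le\delta_*$. Let $\psi\ne\Lambda$ be an IC for which $\psi/\Lambda$ is a nonincreasing function of $|\Lambda|$. Then $\psi$ has larger variance than $\Lambda$ and at least the same maximal bias on $\mathcal G$.*

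In the Gaussian model, part (c) covers the Huber estimators, the trimmed means, the median and the biweight.

### 4.4 Illustration

For $F=\mathcal N(0,1)$ we have $\delta_*\approx0.7555\,r$, and the minimax risk at $\delta_*$ is $1+\pi r^2/2$. For the logistic model, $\delta_*=r/\sqrt3$.

**Table 1.** The two critical test errors for Gaussian location.

| $r$ | 0.25 | 0.5 | 0.621 | 1 |
|---|---|---|---|---|
| $\Phi(-\delta_H/2)$ | 0.32 | 0.30 | 0.29 | 0.26 |
| $\Phi(-\delta_*/2)$ | 0.46 | 0.43 | 0.41 | 0.35 |

At these radii Huber's view holds in a strong form. For $r=0.621$, the contaminations that force a test error of at least 28% already call for the full clipping $\eta_{c_0}$ among ALEs.

For large radii the conclusion is reversed. If $r\ge4.36$, then $\Phi(-\delta_*/2)<0.05$. On the contaminations that force a test error of at least 5%, every downweighting IC is then worse than that of the mean.

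### 4.5 Comparison with earlier work

Ruckdeschel (2006) derives the rate $1/\sqrt n$ from a testing problem. Cniper points are studied in [R] and by Kohl, Ruckdeschel and Rieder (2010, Section 3.4), in both cases for point masses. Calibrating model uncertainty by a detection error also occurs in Anderson, Hansen and Sargent (2003). Luo and Gao (2024) use undetectable contaminations to obtain rates for adaptive confidence intervals.

The usual MSE optimality on contamination neighborhoods is confined to ALEs; see Rieder (2014, Remark 5.1). That paper also discusses the optimality of the classical IC on Hellinger balls. Our set $\mathcal G$ intersects a contamination neighborhood with a tube around the *whole* model, and both constraints are needed to produce the change at $\delta_*$. The pair $g_0,\check g_0$ is the infinitesimal form of the pair in Huber's (1964) minimax bias argument.

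The method behind Theorem 4.4(a) is that of hardest one-dimensional subproblems (Donoho 1994). For arbitrary estimators, that theory determines the risk only up to a factor $5/4$. Nonlinear improvements of linear minimax rules go back to Sacks and Strawderman (1982). The two-point prior and the hyperbolic tangent come from the bounded normal mean (Casella and Strawderman 1981).

What has to be shown here is that such a rule has its largest risk at two points of the infinite-dimensional set $\mathcal G$. Below $\delta_*$ this follows from inequality (A.10), which holds whatever $r$ and $F$ are.

## 5 Ramifications: an estimator combined with a diagnostic

The definition of $\mathcal U_n(\delta)$ lets the test depend on the contamination. The constant $\delta_*$ also appears when one diagnostic must serve on the full neighborhood.

Consider an estimator $S_n$ and a test $\phi_n$ with $\limsup_n\sup_t\mathrm E_{F_t^n}\phi_n\le\alpha$, where $0<\alpha<1$. We count the estimation error only when no alarm is raised:

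$$\overline U(S,\phi)=\lim_{M\to\infty}\limsup_n\ \sup_\theta\sup_{Q_n\in\mathcal Q_n}\mathrm E_{Q_{n,\theta}}\big[(1-\phi_n)\min\{M,n(S_n-\theta)^2\}\big].$$

Define $\underline U$ with $\liminf_n$, and put $z=\Phi^{-1}(1-\alpha)$.

**Theorem 5.1.** *Assume (S). Every such pair satisfies*

$$\underline U(S,\phi)\ge(1+\tau_0^2)\,\Phi(z-\delta_*).$$

*Suppose that*

$$\tau_0\ge2\qquad\text{and}\qquad\frac{\varphi(z-\delta_*)}{\Phi(z-\delta_*)}=\frac{2\delta_*}{1+\tau_0^2}.\tag{5.1}$$

*Then $\overline U$ equals this bound for $S_n=T_n(\eta_j)$ and $\phi_n=\mathbf 1\{\hat Z_n(|\eta_j|)>z\,(\operatorname{Var}|\eta_j|)^{1/2}\}$, provided $j\to\infty$ slowly enough.*

In the Gaussian model this pair is the mean with a mean deviation test, a known-scale version of the test of Geary (1935). Each $r\ge1.6$ has exactly one level satisfying (5.1), and every $\alpha\le3.9\%$ occurs for some radius. For example, $\alpha=1\%$ corresponds to $r\approx2.11$. At these pairs $(r,\alpha)$, no robust estimator does better, whatever diagnostic accompanies it.

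## Appendix A. Proofs

### A.1 Two expansions

Write $Z_n(h)=n^{-1/2}\sum[h(X_i)-\mathrm Eh]$.

**Lemma A.1.** *Under any sequence $Q_n\in\mathcal Q_n$, finitely many of the variables $Z_n(h)-L_n(h)$, $h\in\mathcal D$, are asymptotically centered normal with the covariances they have under $F^n$. Furthermore,*

$$\hat Z_n(h)=Z_n(h)-\sqrt n\,\tilde\theta_n\langle h,\Lambda\rangle+o_P(1).$$

*In particular, $\sqrt nT_n(\psi)=Z_n(\psi)+o_P(1)$.*

*Proof.* Since $Z_n(h)$ has mean $L_n(h)$, the first claim is the central limit theorem for bounded arrays.

The variable $n^{-1/2}\sum[h(X_i-t/\sqrt n)-h(X_i)]$ has variance $O(1/n)$. Its mean tends to $-t\,\mathrm Eh'=-t\langle h,\Lambda\rangle$. It is Lipschitz in $t$ with the constant of $h$, so it converges in probability uniformly on compact sets.

Finally, $\sqrt n\tilde\theta_n$ is tight. This follows from $f(0)>0$ and Chebyshev's inequality for the number of observations below $\pm t/\sqrt n$. ∎

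Next let $g$ be as in Proposition 2.1(b). By dominated convergence,

$$\sqrt n\big(\sqrt{1+g/\sqrt n}-1\big)\sqrt f\to g\sqrt f/2\quad\text{in }L_2(dx).$$

Translation is continuous in $L_2(dx)$, and the location model is differentiable in quadratic mean. Hence $Q_n(g)$, shifted by $t/\sqrt n$, has tangent $t\Lambda+g$. By local asymptotic normality (van der Vaart 1998, Lemma 25.14), its log likelihood ratio with respect to $F^n$ is

$$Z_n(t\Lambda+g)-\tfrac12\|t\Lambda+g\|^2+o_P(1)\quad\text{under }F^n.\tag{A.1}$$

### A.2 Proof of Proposition 2.1

(a) For each $h\in\mathcal D$ the sequence $L_n(h)$ is bounded. Let $L(h)$ be its limit along a fixed free ultrafilter on the subsequence. Then $L$ is linear, and finitely many of its values are limits along a common subsequence.

Let $0\ne h\in\mathcal D$ be orthogonal to $1$ and $\Lambda$. The test $\mathbf 1\{\hat Z_n(h)>L(h)/2\}$ is translation invariant. By Lemma A.1, both its errors tend to $\Phi(-L(h)/(2\|h\|))$ along a subsequence. Hence $L(h)\le\delta\|h\|$.

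The map $h\mapsto h-\mathrm Eh-\langle h,\Lambda\rangle\eta_1$ is a bounded projection of $L_2(F)$ onto $\{1,\Lambda\}^\perp$, and it preserves the dense subspace $\mathcal D$. So $L$ is $L_2$-bounded, and $L=\langle g,\cdot\rangle$ for some $g$. From $L(1)=0$ we get $\mathrm Eg=0$. The preceding bound and density give $\|g^\perp\|\le\delta$. Since $L(h)\ge-r\,\mathrm Eh$ for $h\ge0$, we have $g\ge-r$.

(b) Take $dH_{n,i}=(1+g/r)\,dF$. The tests from (a), with $h$ approaching $g^\perp$, give $\limsup\varepsilon_n\le\Phi(-\|g^\perp\|/2)$. If $g^\perp=0$, use the constant test $1/2$.

Conversely, put $t=\langle g,\Lambda\rangle$. By (A.1) and Le Cam's third lemma, the log likelihood ratio of $Q_n(g)$ to $F^n_{t/\sqrt n}$ is asymptotically $\mathcal N(\mp\|g^\perp\|^2/2,\|g^\perp\|^2)$ under hypothesis and alternative. The least sum of the two errors therefore tends to $2\Phi(-\|g^\perp\|/2)$.

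For $\varepsilon_n^0$, use $t=0$ and the statistics $Z_n(h)$ with $h$ approaching $g$. ∎

### A.3 Proof of Theorem 3.1

We first record two identities. Let $c>0$ and write $g_c+r=a(\Lambda-c)_+$. The odd part of this function is $\frac a2(\Lambda-\psi_c)$, so $g_c$ has

$$\tau=\frac a2\Big(1-\frac1{A_c}\Big),\qquad u=-\frac a{2A_c}(\eta_c-\Lambda).\tag{A.2}$$

For $c=c_0$ we have $a=2/(rc_0)$. Hence $\eta_{c_0}=\Lambda-\rho_0u$ with $\rho_0=rA_{c_0}c_0$. Also $\rho_0=\langle\eta_{c_0},g_{c_0}\rangle=\tau-\rho_0\nu^2$. Thus

$$M_0=1+\rho_0^2(1+\nu^2)=1+\frac{\tau^2}{1+\nu^2}\qquad\text{for }g=g_{c_0}.\tag{A.3}$$

If $\varepsilon_n(Q_n^H)$ does not tend to $0$, Proposition 2.1(a) applies for some $\delta$ and gives $dH=(1+g/r)\,dF$ with $g\in L_2(F)$. This proves the last assertion of the theorem.

By symmetry it remains to consider densities $q\in L_2(F)$ carried by $C=\{\Lambda\ge c_0\}$ with $y=\langle q,\Lambda\rangle\ge y_0$. The projection of $q$ on the span of $\mathbf 1_C$ and $\Lambda\mathbf 1_C$ is $q_y$, and $\|q_y\|^2=N(y)$. For $g=r(q-1)$ this gives

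$$\|g\|^2\ge r^2[N(y)-1],\qquad\|g^\perp\|^2\ge r^2[N(y)-1-y^2],$$

with equality for $q=q_y$.

We have $p_H(y_H^2+v_H)\le1/2$. So both right sides are strictly convex in $y$, with minima at $y_H$ and at $y_1=y_H/(1-p_Hv_H)$ respectively. Proposition 2.1(b) now gives the stated values as upper bounds.

To see that they are attained, note that $q_y\ge0$ for $y_H\le y\le\hat y:=y_H+v_H/(y_H-c_0)$. Since $r(q_{\hat y}-1)=g_{c_0}$, identity (A.3) gives $y_0\le\hat y$. Also

$$0\le y_1-y_H=\frac{y_Hp_Hv_H}{1-p_Hv_H}\le\frac{v_H}{y_H}\le\hat y-y_H.$$

Hence both proposed functions $q_y$ are densities of cniper distributions. ∎

### A.4 Proof of Proposition 4.1

*Existence.* For $g\in\mathcal G$,

$$|\tau|=|\mathrm E(g+r)\Lambda|\le r\kappa+\langle g,|\Lambda|-\kappa\rangle\le r\kappa+\sigma\delta=\tau_0+\sigma(\delta-\delta_*).\tag{A.4}$$

So $\mathcal G$ is bounded. Being closed and convex, it is weakly compact. The objective is weakly upper semicontinuous, and it is positive at small positive multiples of $\psi_1$. Reflection preserves $\mathcal G$ and changes the signs of $\tau$ and $u$. Hence there is a maximizer with $\tau>0$. From now on $\tau,u,s,\nu$ refer to such a maximizer $g_*$.

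*Multipliers.* The gradient of the objective at $g_*$ is a positive multiple of $\Lambda-\rho u$, where

$$\rho=-\tau k'(\nu^2)/k(\nu^2)\ge0.$$

Therefore $g_*$ maximizes $\langle\Lambda-\rho u,g\rangle$ on $\mathcal G$. The norm constraint is strict at $g=0$, so it has a Lagrange multiplier $\lambda\ge0$ with $\lambda(\|g_*^\perp\|-\delta)=0$. Put

$$\chi=\Lambda-\rho u-\lambda(u+s).$$

Then $g_*$ maximizes $\langle\chi,g\rangle$ among all $g\in L_2(F)$ with $g\ge-r$ and $\mathrm Eg=0$.

As $\mathrm E\chi=0$, this maximum is $rB$ with $B=\operatorname{ess\,sup}\chi$, and $\chi=B$ wherever $p:=g_*+r$ is positive. Since $\chi\ne0$, we have $B>0$. Thus

$$\tau-(\rho+\lambda)\nu^2-\lambda\|s\|^2=\langle\chi,g_*\rangle=rB>0.\tag{A.5}$$

*Form of $p$.* Insert $u=(p-\check p)/2-\tau\Lambda$ and $s=(p+\check p)/2-r$. With $D=1+(\rho+\lambda)\tau$ and $K=B-\lambda r$ we get, almost everywhere,

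$$D\Lambda-\tfrac\rho2(p-\check p)-\lambda p\le K,\qquad\text{with equality where }p>0.\tag{A.6}$$

Suppose $\lambda>0$. At each point, (A.6) and its reflection are the optimality conditions for minimizing

$$\tfrac\rho4(p-\check p)^2+\tfrac\lambda2(p^2+\check p^2)-D\Lambda(p-\check p)+K(p+\check p)$$

over $p,\check p\ge0$. This function is strictly convex, so the solution is unique. Substitution shows that it is

$$p=a(\Lambda-c)_+,\qquad a=\frac D{\lambda+\rho/2},\quad c=\frac KD,\qquad\text{if }K\ge0,\tag{A.7}$$

$$p=a\big[(\Lambda+c)_++\omega(\Lambda-c)_+\big],\qquad a=\frac D{\lambda+\rho},\quad c=\frac{-K}{\lambda a},\quad\omega=\frac\rho{\rho+2\lambda},\qquad\text{if }K<0.\tag{A.8}$$

Suppose $\lambda=0$. Then $K=B>0$. Also $\rho>0$, because $\Lambda$ is not constant on any set of positive measure. Adding (A.6) to its reflection shows that $p$ and $\check p$ are never both positive. So (A.7) holds in this case too.

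*The sign of $K$.* We use the following fact. If two different densities have a ratio that is nondecreasing in $\Lambda$, the numerator gives $\Lambda$ the strictly larger mean. In particular, $\langle g_c,\Lambda\rangle$ is strictly increasing in $c$.

- If $K>0$, then $g_*=g_c$ with $c>0$. So $\tau>\tau_0$, and (A.4) gives $\delta>\delta_*$.
- If $K=0$, then $g_*=g_0$ and $\lambda=B/r>0$. So $\delta=\|g_0^\perp\|=\delta_*$.
- If $K<0$, then $\Lambda_+/p$ is nondecreasing on $\{p>0\}$, because $\omega<1$. So $\tau<\tau_0$. The objective is then larger at $g_0$ than at $g_*$, which forces $g_0\notin\mathcal G$. Hence $\delta<\delta_*$.

These cases are exhaustive, so $K$ has the sign of $\delta-\delta_*$.

In (A.7), $c<\sup\Lambda$ because $\mathrm Ep=r$, and (A.2) gives the direction of $u$. In (A.8) we have $\lambda>0$ and hence $\|g_*^\perp\|=\delta>0$, which rules out $c\ge\sup\Lambda$. With $V=(|\Lambda|-c)_+$, the odd and even parts of (A.8) give

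$$u=a\,\tfrac{1-\omega}2\,\psi_c^\perp,\qquad s=a\,\tfrac{1+\omega}2\,(V-\mathrm EV).\tag{A.9}$$

Since $\psi_c^\perp=(\eta_c-\Lambda)/A_c$, the proof is complete. ∎

### A.5 Proof of Theorem 4.2

We need some properties of $m$. The formula for $m'$ is known; see Guo, Wu, Shamai and Verdú (2011).

**Lemma A.2.** *Let $W=x+\sqrt xZ$. Then $m(x)=\mathrm E\operatorname{sech}^2W$ and $m'(x)=-\mathrm E\operatorname{sech}^4W$. The ratio $\gamma=-m'/m$ satisfies*

$$1\ge\gamma\ge m\ge1-x\qquad\text{and}\qquad\gamma\ge1/2.$$

*Proof.* Let $x>0$; the case $x=0$ follows by continuity. Write $T=\tanh W$. The law of $W$ has density $e^{w-x/2}$ with respect to $\mathcal N(0,x)$. For bounded even $h$ this gives

$$\mathrm Eh(W)=e^{-x/2}\,\mathrm E\,(h\cosh)(\sqrt xZ),\qquad \mathrm E[Th(W)]=\mathrm E[T^2h(W)].$$

So $m=\mathrm E(1-T^2)$. By Gaussian integration by parts,

$$-m'=\mathrm E\big[(\tanh'+\tfrac12\tanh'')(W)\big]=\mathrm E[(1-T^2)(1-T)]=\mathrm E(1-T^2)^2.$$

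Hence $m^2\le-m'\le m\le1$, which gives the first chain of inequalities.

Finally, $\operatorname{sech}-2\operatorname{sech}^3=\operatorname{sech}''$, and so

$$e^{x/2}(m+2m')=\mathrm E\operatorname{sech}''(\sqrt xZ)=x^{-1/2}\,\mathrm E[Z\operatorname{sech}'(\sqrt xZ)]\le0.\qquad∎$$

Thus Proposition 4.1 applies with $k=m$, and $\rho=\gamma\tau$. Put $x=\nu^2$ and $\ell=\lambda/\tau$. Below, $m$ and $\gamma$ are evaluated at this $x$.

**Lemma A.3.** *There is a $\bar\delta>\delta_*$ such that $x\le2/9$ and $\ell\ge x(1+x)$ whenever $0<\delta\le\bar\delta$.*

*Proof.* Let $\delta<\delta_*$, and let $V$ be as in (A.9). Since $|\Lambda|\le c+V$,

$$\frac{\mathrm E\,V|\Lambda|}{\mathrm EV}=c+\frac{\mathrm EV^2}{\mathrm EV}\ge c+\|V\|\ge1.$$

As $\Lambda-\psi_c=V\operatorname{sign}\Lambda$, it follows that

$$\|\psi_c^\perp\|^2=\mathrm EV^2-(\mathrm E\,V|\Lambda|)^2\le\operatorname{Var}V.$$

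By (A.9), $\nu/\|s\|\le(1-\omega)/(1+\omega)=\lambda/(\rho+\lambda)$. Multiply (A.5) by $\lambda/\tau^2$ and insert this bound. The result is

$$\ell>x(\gamma+\ell)(\gamma+2\ell).\tag{A.10}$$

Now $(\gamma+\ell)(\gamma+2\ell)\ge(3+2\sqrt2)\gamma\ell$, so $x\gamma<3-2\sqrt2<14/81$. From $\gamma\ge1/2$ we get $x<1/2$. From $\gamma\ge1-x$ we then get $x(1-x)<\frac29\cdot\frac79$, and hence $x<2/9$.

Inequality (A.10) and $\gamma\ge1-x$ also give

$$\ell(1-3x+3x^2)>x(1-x)^2\ge x(1-3x+3x^2).$$

So $\ell>x$. Putting this back into (A.10) yields $\ell>x(1+x)$.

For $\delta=\delta_*$ we have $x=0$, and there is nothing to prove.

For $\delta>\delta_*$, the formula for $a$ in (A.7) reads

$$\rho(a/2-\tau)+\lambda(a-\tau)=1.\tag{A.11}$$

Let $\delta\downarrow\delta_*$, with any choice of maximizers. By (A.4), $\tau\to\tau_0$. Strict monotonicity of $\langle g_c,\Lambda\rangle$ gives $c\to0$, so $a\to2\tau_0$ and $x\to0$. Since $\rho\le\tau$, (A.11) gives $\ell\to\tau_0^{-2}>0$. Both inequalities therefore hold on an interval to the right of $\delta_*$. ∎

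**Lemma A.4.** *Suppose $0<x\le2/9$ and $\ell\ge x(1+x)$. For $g\in\mathcal G$ put $\beta=\langle g,\Lambda\rangle$ and $\mu=\langle g,u\rangle/\nu$. Then*

$$\mathrm E\big[\beta-\tau\tanh(\nu(\mu+Z))\big]^2\le\tau^2m.$$

*Proof.* We start from $\langle\chi,g-g_*\rangle\le0$. Either $\lambda=0$, or $\|g^\perp\|\le\delta=\|g_*^\perp\|$. In both cases,

$$\beta-\tau-\rho\nu(\mu-\nu)\le\lambda\langle g_*^\perp,g^\perp-g_*^\perp\rangle\le-\tfrac\lambda2\|g^\perp-g_*^\perp\|^2\le-\tfrac\lambda2(\mu-\nu)^2.$$

That is,

$$\beta/\tau\le1+\gamma\nu(\mu-\nu)-\tfrac\ell2(\mu-\nu)^2.\tag{A.12}$$

Let $T,T',T''$ be $\tanh$ and its derivatives, evaluated at $\nu(\mu+Z)$. Put

$$b(\mu)=\mathrm ET,\qquad v(\mu)=\operatorname{Var}T,\qquad G=b+\sqrt{m-v}.$$

As $\tanh$ is 1-Lipschitz, $v\le x$. So $m-v\ge1-2x\ge5/9$. We show that $G$ lies above the parabola in (A.12).

At $\mu=\nu$, the identities in the proof of Lemma A.2 give

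$$b=1-m,\qquad v=m(1-m),\qquad b'=\nu m,\qquad v'=2\nu m(m-\gamma).$$

Hence $G(\nu)=1$ and $G'(\nu)=\gamma\nu$.

For general $\mu$ we use $0\le\tanh'\le1$, $(\tanh'')^2\le16/27$ and $\tanh'''\le2/3$. Writing covariances as half the expected product of increments between two independent copies, we obtain

$$\operatorname{Var}T'\le\tfrac{16}{27}x,\qquad\operatorname{Cov}(T,T'')\le\tfrac23x.$$

Therefore $|b''|\le0.77x$, and

$$(v')^2=4x\operatorname{Cov}(T,T')^2\le\tfrac{64}{27}x^3,\qquad v''=2x\big[\operatorname{Var}T'+\operatorname{Cov}(T,T'')\big]\le\tfrac{68}{27}x^2.$$

It follows that

$$-G''=-b''+\frac{v''}{2(m-v)^{1/2}}+\frac{(v')^2}{4(m-v)^{3/2}}\le x\,(0.77+1.69x+1.44x^2).$$

For $x\le2/9$ we have $0.77+0.69x+1.44x^2<0.995$. So $-G''\le x(1+x)\le\ell$ everywhere. Taylor's formula and (A.12) give $\beta/\tau\le G(\mu)$.

The same argument for $\check g$ gives $-\beta/\tau\le G(-\mu)$. Since $b$ is odd and $v$ is even, $|\beta/\tau-b|\le\sqrt{m-v}$. Squaring proves the lemma. ∎

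*Proof of (a).* Suppose $R=\underline R(S)<\infty$. Choose $n_1<n_2<\cdots$ such that the maximal risk at sample size $n_i$, with truncation level $i$, is at most $R+1/i$.

Fix $g\in\mathcal G$ with $\|g^\perp\|<\delta$. In this part, $\tau,u,s,\nu$ refer to $g$. By Proposition 2.1(b), $Q_n(g)$ and $Q_n(\check g)$ eventually lie in $\mathcal U_n(\delta)$.

Along a further subsequence, $(\sqrt nS_n,Z_n(\Lambda),Z_n(u),Z_n(s))$ converges in law under $F^n$ in $[-\infty,\infty]\times\mathbb R^3$. By (A.1) and Le Cam's third lemma, we obtain a randomized estimator $S_\infty$ based on independent observations

$$Y_1\sim\mathcal N(t+\zeta\tau,1),\qquad Y_2\sim\mathcal N(\zeta\nu^2,\nu^2),\qquad Y_3\sim\mathcal N(\|s\|^2,\|s\|^2).$$

Passing to the limit first in $n$ and then in the truncation level, we get $\mathrm E(S_\infty-t)^2\le R$ for all $t\in\mathbb R$ and $\zeta=\pm1$.

Let $\zeta$ be uniform, and let $t'=t+\zeta\tau\sim\mathcal N(0,\Gamma)$ be independent of $\zeta$. Given the data, $t'$ and $\zeta$ are independent, with variances $\Gamma/(1+\Gamma)$ and $\operatorname{sech}^2Y_2$. The Bayes risk for $t=t'-\zeta\tau$ is therefore $\Gamma/(1+\Gamma)+\tau^2m(\nu^2)$, and this is at most $R$. Let $\Gamma\to\infty$, and then take $g=(1-\epsilon)g_*$ with $\epsilon\downarrow0$.

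*Proof of (b).* By equivariance we may take $\theta=0$. Let $\delta\ne\delta_*$ and $\xi=\operatorname{sign}(\delta-\delta_*)$. By Proposition 4.1, $u/\nu=-\xi(\eta_c-\Lambda)/d_c$.

Fix $j$ and the truncation level. Choose laws in $\mathcal U_n(\delta)$ and a subsequence along which the limit superior of the maximal risk is approached. By Proposition 2.1(a) and Lemma A.1, there is a $g\in\mathcal G$ such that, along a further subsequence, $\sqrt nS_n^{(j)}$ converges in law to

$$Y(\eta_j)+\xi\tau\tanh\big(\nu\,Y(\eta_c-\eta_j)/d_c\big).$$

Here $Y$ is the Gaussian process with means $\langle g,h\rangle$ and covariances $\langle h_1,h_2\rangle$.

Replacing $\eta_j$ by $\Lambda$ changes this variable in $L_2$-norm by at most

$$(1+\tau\nu/d_c)\,(1+\|g\|^2)^{1/2}\,\|\eta_j-\Lambda\|.$$

This tends to $0$ as $j\to\infty$, uniformly on the bounded set $\mathcal G$. After the replacement the variable is $Y(\Lambda)-\tau\tanh Y(u)$. Its two terms are independent, so by Lemmas A.3 and A.4 its second moment is at most $1+\tau^2m=R_*$.

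For $\delta=\delta_*$, omit the second term and use (A.4) in place of Lemma A.4.

Hence there are $\epsilon_j\to0$ and integers $N_j$ such that the maximal risk of $S_n^{(j)}$, truncated at $j$, is at most $R_*+\epsilon_j$ for $n\ge N_j$. Any sequence $j(n)\to\infty$ with $N_{j(n)}\le n$ eventually gives $\overline R\le R_*$.

*Proof of (c).* The first claim is (b) together with Proposition 4.1(b).

For $x>0$ we have $m(x)<1/(1+x)$. Indeed, the left side is the risk of the posterior mean $\tanh Y_2$ of $\zeta$, and the right side is that of the different estimator $Y_2/(1+x)$. For $\delta\ne\delta_*$ the maximizer has $\nu>0$. The claim now follows from Theorem 4.4(a), whose proof does not use (c). ∎

### A.6 Proof of Theorem 4.4

(a) Under $Q_n(g)$, an ALE with IC $\psi$ has limit law $\mathcal N(\langle\psi,g\rangle,\|\psi\|^2)$ by the third lemma. With Proposition 2.1(b), applied to $(1-\epsilon)g$, this gives $\underline R\ge R_\delta(\psi)$. For an IC $\psi\in\mathcal D$, Proposition 2.1(a) and Lemma A.1 give $\overline R(T(\psi))\le R_\delta(\psi)$. Such ICs are dense among all ICs, and $R_\delta$ is continuous because $\mathcal G$ is bounded. The diagonal argument of A.5 proves the second claim.

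Now apply A.4 with $k(x)=1/(1+x)$, so that $\rho=\tau/(1+\nu^2)$. The IC $\psi_*=\Lambda-\rho u$ is odd, and its bias is maximal at $g_*$, with value $\tau-\rho\nu^2=\rho$. Hence

$$R_\delta(\psi_*)=1+\rho^2\nu^2+\rho^2=1+\frac{\tau^2}{1+\nu^2}.$$

Any IC can be written as $\Lambda+h$ with $h\perp\Lambda$. At $g_*$ or at $\check g_*$ its absolute bias is at least $|\tau+\langle h,u\rangle|$. By the Cauchy–Schwarz inequality,

$$\tau^2\le(1+\nu^2)\big[(\tau+\langle h,u\rangle)^2+\|h\|^2\big].$$

So $\psi_*$ is optimal. It is unique because $R_\delta$ is strictly convex.

(b) Since $\langle g_{c_0},\Lambda\rangle>\tau_0$, inequality (A.4) with $\delta=\delta_H$ gives $\delta_H>\delta_*$. The form of $\psi_*$ and the sign of $w$ follow from Proposition 4.1.

Let $\delta>\delta_*$. Relation (A.11) holds for every $k$. Together with (A.2) it gives

$$w=\frac{\rho a}{2A_c}=\rho(a/2-\tau)=1-\lambda(a-\tau).$$

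So $0<w\le1$, with $w=1$ exactly if $\lambda=0$.

If $\lambda=0$, then $\chi=\psi_*=\eta_c$. By (A.5), $rA_cc=\rho=2A_c/a$. This is the equation $r^2c=\mathrm E(|\Lambda|-c)_+$. Hence $g_*=g_{c_0}$ and $\delta\ge\delta_H$.

Conversely, if $\delta\ge\delta_H$, then $g_{c_0}\in\mathcal G$. By (a) and (A.3), $\min R_\delta\ge M_0\ge R_\delta(\eta_{c_0})$. So $\psi_*=\eta_{c_0}$.

(c) Apply Proposition 4.1 with $k\equiv1$. Then $\tau$ is the maximal bias of $\Lambda$, and $u$ is zero or a positive multiple of $\psi_c^\perp$.

Under the probability measure $\Lambda^2dF$, the covariance of $\psi/\Lambda$ and $\psi_c/\Lambda$ equals $\langle\psi,\psi_c^\perp\rangle$. It is nonnegative, since both functions are nonincreasing in $|\Lambda|$. As $\psi$ is odd, $\langle\psi,g_*\rangle=\tau+\langle\psi,u\rangle\ge\tau$. Finally, $\|\psi\|^2=1+\|\psi-\Lambda\|^2>1$. ∎

### A.7 Proof of Theorem 5.1

*Lower bound.* Repeat the proof of Theorem 4.2(a) with $g=g_0$, and include $\phi_n$ in the convergent vector. Here $u=0$ and $\|s\|=\delta_*$, so the data carry no information on $\zeta$. Given the data and the randomization, the expected squared error is at least $\Gamma/(1+\Gamma)+\tau_0^2$.

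For every $t'$, the limiting test has level at most $\alpha$ at the tangent $t'\Lambda$. By the Neyman–Pearson lemma, it accepts with probability at least $\Phi(z-\delta_*)$ at the tangent $t'\Lambda+s$. Multiply the two bounds and let $\Gamma\to\infty$.

*Attainment.* Fix $j$, and let $\kappa_j$ and $\sigma_j^2$ be the mean and variance of $|\eta_j|$. The test is translation invariant and has asymptotic level $\alpha$.

Along a subsequence of any sequence in $\mathcal Q_n$, both $L_n(\eta_j)$ and $L_n(|\eta_j|)$ converge. If the first limit is $\beta$, the second is at least $|\beta|-r\kappa_j$. Estimator and test statistic are asymptotically independent by Lemma A.1, because $\eta_j$ is odd and $|\eta_j|$ is even. The limiting risk is thus at most

$$\sup_{\beta\ge0}\ (\|\eta_j\|^2+\beta^2)\,\Phi\Big(z-\frac{\beta-r\kappa_j}{\sigma_j}\Big).$$

As $j\to\infty$ these functions of $\beta$ converge uniformly to

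$$P(\beta)=(1+\beta^2)\,\Phi\Big(z-\frac{\beta-r\kappa}\sigma\Big).$$

Since $(\tau_0-r\kappa)/\sigma=\delta_*$, the value $P(\tau_0)$ is the lower bound, and (5.1) says that $P'(\tau_0)=0$. It remains to show that the logarithm of each factor of $P$ lies below its tangent at $\tau_0$.

For the second factor this is the log-concavity of $\Phi$. The function $\log(1+\beta^2)$ is concave on $[1,\infty)$ and convex on $[0,1]$, so only $\beta=0$ needs checking. There the condition is

$$\log(1+\tau_0^2)\ge\frac{2\tau_0^2}{1+\tau_0^2}.$$

It holds at $\tau_0=2$, since $\log5>8/5$, and the difference of the two sides increases for $\tau_0>1$. Hence $\sup P=P(\tau_0)$. The diagonal argument of A.5, applied to both risk and level, finishes the proof. ∎
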